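\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\Rn}{\mathcal{R}}
\newcommand{\Civ}{C_{\mathrm{iv}}}
\newcommand{\Cob}{C_{\mathrm{obs}}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Estimation of Confounded Linear MDPs:\\ The Exact Cost of a Discrete Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable makes off-policy evaluation possible in a linear Markov decision process with confounded rewards.
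For an instrument with $Z$ levels, \citet{lu} gave an error bound that grows with the feature dimension and leaves the role of $Z$ in higher-order terms.
We determine the minimax error in their model up to a universal constant, jointly in the sample size, discount factor, number of levels, instrument strength and coverage.
The rate contains no dimension or logarithmic factor, and one estimator attains it without knowing the strength or the coverage.
It also shows that the classical $\sqrt Z$ threshold for many weak instruments fails when the level probabilities are arbitrary and unknown.
At strength $\sigma$ and a fixed discount factor, order $\min\{Z^{3/4}/\sigma,\,Z^{2/3}/\sigma^{4/3}\}$ samples are necessary and sufficient for a small constant error.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy, given transitions that were recorded under another policy.
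In observational data, an unrecorded variable may be related both to the decision and to the reward.
Regression of rewards on features is then biased, however large the dataset is.
An instrumental variable (IV) removes this bias by supplying variation in states and actions that carries no information about the mean of the confounder.
Many instruments are categorical, such as the physician or hospital that treats a patient.
They often have many levels, of very unequal frequency.

\citet{lu} studied this problem in linear Markov decision processes (MDPs).
Let $n$ be the sample size, $d$ the dimension of the feature $\phi$, and $H=1/(1-\gamma)$ the effective horizon.
Let $\Sigma$ be the second moment matrix of the conditional mean of $\phi$ given the instrument, with smallest eigenvalue $\us>0$.
Their Theorem 4.1 bounds the error of a two-stage estimator by
\begin{align}\label{eq:old}
\widetilde{\mathcal O}\Bigg(H^2\sqrt{\frac{d\;\EB_{(s,a)\sim d_{\pi^e,s_0}}\|\phi(s,a)\|^2_{\Sigma^{-1}}}{\us\,n}}\Bigg),
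\end{align}
where $d_{\pi^e,s_0}$ is the visitation measure of the target policy.
The notation hides logarithms and terms proportional to $Z/n$, where $Z$ is the number of levels, and no lower bound is given.
Three questions remain.
\textbf{(a)} Is there an estimator whose error is free of $d$ and which does not need $\us>0$?
\textbf{(b)} How do the horizon, the instrument strength and $Z$ interact at a finite sample size?
\textbf{(c)} What is the smallest error that any estimator can guarantee?

\subsection{Contribution}

We answer the three questions by finding the minimax rate. Define
\begin{align}\label{eq:rate}
\sigma_n=\frac{Z^{1/2}\min\{n,Z\}^{1/4}}{n},\qquad
\Rn_n(\sigma)=\frac1{\sqrt n}+\frac{\sigma_n^2}{\max\{\sigma,\sigma_n\}^{3/2}}\quad(\sigma\ge0).
\end{align}

\noindent\textbf{(a) A split two-stage estimator.}
We estimate the reward by splitting the samples within each level and adding a ridge penalty computed from the data.
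We estimate the mean feature of the target policy separately, without the instrument.
Section~\ref{sec:bandit} treats bandits and Section~\ref{sec:mdp} treats MDPs.

\medskip\noindent\textbf{(b) Non-asymptotic analysis.}
For all $n$ and $d$, and also when $\us=0$, the error is at most a universal constant times
\begin{align}\label{eq:new}
H\min\Big\{1,\ \sqrt{\Civ}\,\Rn_n(\us)+H\sqrt{\Cob/n}\Big\}.
\end{align}
Here $\Cob\le\Civ\le\EB_{d_{\pi^e,s_0}}\|\phi\|^2_{\Sigma^{-1}}$ measure how well the observed features and the instrument cover the target policy.
Once $n\us\ge Z$, we have $\Rn_n(\us)\le2/\sqrt n$.
So \eqref{eq:new} improves on \eqref{eq:old} by a factor of order at least $\sqrt{d/\us}\ge d$.
In addition, the instrument-dependent term is multiplied by $H$ instead of $H^2$.

\medskip\noindent\textbf{(c) Minimax lower bound.}
No estimator improves on \eqref{eq:new} by more than a constant in the worst case.
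In particular, when $n\ge Z$, the critical size of $n\us$ is $Z^{3/4}$.

\subsection{Related Work}

\paragraph{Off-policy evaluation in MDPs.}
Without confounding, \citet{duan} proved nearly matching bounds for linear OPE in terms of the coverage of the mean feature.
\citet{amortila} obtained a dimension-free leading term for LSTDQ under realizability alone.
In an unconfounded linear MDP that term is $H^2\sqrt{\Cob/n}$, while their burn-in and remainder depend on $d$ and on a smallest singular value.
The last term of \eqref{eq:new} has the same form, with neither burn-in nor remainder.

\paragraph{Causal reinforcement learning.}
The closest work is \citet{lu}, whose model and identification of the reward we adopt.
\citet{liao}, \citet{fu} and \citet{xu} use instruments in confounded MDPs under other structural assumptions.
To our knowledge, the minimax dependence on the number of levels has not been determined in these models.

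\paragraph{Many weak instruments.}
Sample splitting and jackknifing are classical remedies for the bias of two-stage least squares \citep{ak,aik}.
For categorical instruments, splitting within levels is used by \citet{bibaut}, \citet{laan} and \citet{schur}, and we claim no novelty for that device.
The accepted condition for consistency is that the concentration parameter, here $n\us$, dominate $\sqrt Z$ \citep{chao,ms}.
That theory conditions on the instruments, and its jackknife guarantees keep leverages away from one, which excludes levels seen only once.
We recover $\sqrt Z$ for uniform instruments and show that it is insufficient in general.

\paragraph{Distribution testing.}
The exponents $3/4$ and $2/3$ also occur in testing the closeness of two distributions in Hellinger distance \citep{dk}.
Our lower bound borrows from that literature the idea of hiding rare informative symbols among symbols of mass about $1/n$, and the Poissonized calculation that goes with it \citep{batu,chan,dk}.

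\section{Preliminaries}

This section fixes notation, recalls the model of \citet{lu}, and defines the two coverage coefficients.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest eigenvalue.
For $Q\succeq0$, set $\|u\|^2_{Q^{-1}}=\sup_v\{2u^\top v-v^\top Qv\}$.
This equals $u^\top Q^{-1}u$ for invertible $Q$, and it is finite whenever $u$ lies in the range of $Q$.
The symbols $\lesssim$ and $\asymp$ hide universal constants only, and $c$ is a positive universal constant that may change from line to line.

\subsection{Confounded Markov Decision Processes}

The MDP has finite state and action spaces, transition kernel $P$, reward function $R$ and discount factor $\gamma\in[0,1)$.
Given a policy $\pi^e$ and an initial state $s_0$, the target is
\[
V_{\pi^e}(s_0)=\EB_{\pi^e}\Big[\sum_{t\ge1}\gamma^{t-1}R(s^{(t)},a^{(t)})\,\Big|\,s^{(1)}=s_0\Big].
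\]

\begin{asmp}[Linear structure]\label{as:lin}
For a known $\phi$ with values in $\RB^d$ and unknown $\nu$ and $w$, we have $P(s'|s,a)=\phi(s,a)^\top\nu(s')$ and $R(s,a)=\phi(s,a)^\top w$. Moreover $\|\phi(s,a)\|\le1$ and $\|w\|\le1$.
\end{asmp}

Put $\phi_{\pi^e}(s)=\sum_a\pi^e(a|s)\phi(s,a)$ and $A=\sum_s\nu(s)\phi_{\pi^e}(s)^\top$.

\begin{asmp}[Normalized dynamics]\label{as:norm}
$\|A\|\le1$.
\end{asmp}

\citet{lu} state their normalization for each fixed action, and their proof of \eqref{eq:old} uses it in the form $\|A\|\le1$.
The two forms coincide on our hard instances, which have one action.
We also prove that our upper bound needs neither form after a polynomial burn-in.

\subsection{Data Generation and Instrumental Variables}

\begin{asmp}[Instrumental variable]\label{as:iv}
The dataset consists of $n$ i.i.d.\ tuples $(s_i,a_i,z_i,r_i,s_i')$.
First $z_i\sim p$ is drawn from a set of $Z$ levels, and then $(s_i,a_i)\sim\rho(\cdot,\cdot|z_i)$.
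The unobserved confounder $\epsilon_i\in[-1,1]$ is drawn from $P_{\mathcal E}(\cdot|s_i,a_i)$, the reward is $r_i=R(s_i,a_i)+\epsilon_i$, and $s_i'\sim P(\cdot|s_i,a_i)$.
The laws $p$, $\rho$ and $P_{\mathcal E}$ are unknown and satisfy $\EB[\epsilon_i|z_i]=0$.
\end{asmp}

Write $\phi_i=\phi(s_i,a_i)$ and $\phi_\rho(z)=\EB[\phi_i|z_i=z]$, and let
\[
\Sigma=\EB[\phi_\rho(z_i)\phi_\rho(z_i)^\top],\qquad\Lambda=\EB[\phi_i\phi_i^\top],\qquad\us=\sigma_{\min}(\Sigma)\in[0,1/d].
\]
The visitation measure is $d_{\pi^e,s_0}(s,a)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\PB_{\pi^e}(s^{(t)}=s,a^{(t)}=a\,|\,s^{(1)}=s_0)$.
The mean feature and its instrumental and observational coverage coefficients are
\[
\mu=\EB_{d_{\pi^e,s_0}}[\phi(s,a)],\qquad\Civ=\|\mu\|^2_{\Sigma^{-1}},\qquad\Cob=\|\mu\|^2_{\Lambda^{-1}}.
\]
A weak instrument can make $\Civ$ arbitrarily large while $\Cob$ stays bounded.

\section{Warm-up: Confounded Multi-armed Bandits}\label{sec:bandit}

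When $\gamma=0$, the vector $\mu=\phi_{\pi^e}(s_0)$ is known and the value is $\mu^\top w$.
We therefore study the estimation of $u^\top w$ for a given $u$.
Next states are not used in this section, so its results apply to MDP data as well.

\subsection{A Split Two-stage Estimator}

\noindent\textbf{Stage one.}
Let $n_z$ be the number of samples at level $z$, let $k_z=\lfloor n_z/2\rfloor$, and let $\wh K$ be the number of levels with $k_z\ge1$.
At each such level, let $I_{z,1}$ index the first $k_z$ samples and $I_{z,2}$ the next $k_z$.
Form $X_1,X_2\in\RB^{\wh K\times d}$ and $y\in\RB^{\wh K}$ with rows
\[
(X_j)_z=k_z^{-1/2}\sum_{i\in I_{z,j}}\phi_i^\top,\qquad y_z=k_z^{-1/2}\sum_{i\in I_{z,2}}r_i .
\]

\noindent\textbf{Stage two.} Set
\begin{align}\label{eq:what}
\wh w=(X_1^\top X_2+\lambda I)^{-1}X_1^\top y,\qquad\lambda=200\max\{1,\wh K\}^{1/2},
\end{align}
with $\wh w=0$ if $\wh K=0$ or the matrix is singular.
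We do not symmetrize $X_1^\top X_2$, because the analysis factors it into one part for each half of the data.

\subsection{Theoretical Properties of the Estimator}

A level contributes only if it is observed twice.
For a rare level this has probability of order $(np(z))^2$.
With $\psi(x)=\min\{x,x^2\}$, the relevant population quantities are thus
\[
\Sigma_n=\sum_z\psi(np(z))\,\phi_\rho(z)\phi_\rho(z)^\top,\qquad
K_n=\max\Big\{1,\sum_z\min\{1,n^2p(z)^2\}\Big\}\le\min\{n,Z\}.
\]

\begin{thm}[Instance-dependent Analysis: Confounded Bandit]\label{thm:bandit}
Let Assumptions~\ref{as:lin} and~\ref{as:iv} hold. Fix $K\ge K_n$, put $\Gamma=\Sigma_n+\sqrt K\,I$, and define the norm
\[
\|u\|_\star=\|u\|_{\Gamma^{-1}}\big(1+K/\sigma_{\min}(\Gamma)\big)^{1/2}.
\]
For each $u\in\RB^d$, with probability at least $0.9$, we have $|u^\top(\wh w-w)|\lesssim\|u\|_\star$.
\end{thm}
\begin{proof}The argument is in Appendix~\ref{app:bandit}.\end{proof}

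The theorem applies even when the relative first-stage error, a $d\times d$ matrix $N$, has large norm.
Its proof rests on the observation that $N^2$ is nevertheless small, in every dimension.
This lets us work with the identity $(I+N)^{-1}=(I-N)(I-N^2)^{-1}$.

\begin{cor}[Non-asymptotic Analysis: Confounded Bandit]\label{cor:bandit}
For $K=\min\{n,Z\}$ and every $p$, we have $\|u\|_\star\le\sqrt2\|u\|$ and $\|u\|_\star\lesssim\|u\|_{\Sigma^{-1}}\Rn_n(\us)$.
Hence, when $\gamma=0$, with probability at least $0.9$,
\[
|\mu^\top\wh w-V_{\pi^e}(s_0)|\lesssim\sqrt{\Civ}\,\Rn_n(\us).
\]
\end{cor}
\begin{proof}The argument is in Appendix~\ref{app:cor}.\end{proof}

\begin{rem}[Uniform instruments]\label{rem:unif}
Let $p$ be uniform, $n\ge\sqrt Z$ and $t=\min\{1,n/Z\}$.
The choice $K=K_n=t^2Z$ gives $\Gamma=t(n\Sigma+\sqrt Z I)$, and so $\|u\|_\star\lesssim\|u\|\big((n\us)^{-1/2}+\sqrt Z/(n\us)\big)$.
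The same estimator thus reaches the classical $\sqrt Z$ threshold in this case.
\end{rem}

\section{Confounded Markov Decision Processes}\label{sec:mdp}

For $\gamma>0$, the mean feature is unknown too. It depends only on the transitions, which are not confounded in this model.
We record the standard facts that we need.

\begin{prop}[Representation of the Policy Value]\label{prop:id}
Under Assumption~\ref{as:lin},
\[
V_{\pi^e}(s_0)=H\mu^\top w,\qquad\mu=(1-\gamma)\phi_{\pi^e}(s_0)+\gamma A^\top\mu,
\]
and $\|(A^\top)^k\phi(s,a)\|\le1$ for all $k\ge0$ and all $(s,a)$.
Also $1\le\Cob\le\Civ\le\EB_{d_{\pi^e,s_0}}\|\phi\|^2_{\Sigma^{-1}}\le1/\us$.
\end{prop}
\begin{proof}The argument is in Appendix~\ref{app:id}.\end{proof}

\subsection{An Estimator for Confounded MDPs}

Take two disjoint parts of the data, each of size $m=\lfloor n/2\rfloor$. (If $n=1$, output zero.)
Compute $\wh w$ from the first part by \eqref{eq:what}.

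On the second part, we run the adjoint of fitted Q-evaluation \citep[cf.][]{duan} on batches of growing size.
Let $g=(1+\gamma)/2$ and $m_j=mg^j/(2H)$, so that $\sum_{j\ge0}m_j=m$.
Let $T$ be the number of integers $j\ge0$ with $m_j\ge\sqrt m$.
Take disjoint batches $\mathcal B_1,\dots,\mathcal B_T$ of sizes $b_t=\lfloor m_{T-t}\rfloor$.
Starting from $\wh\mu_0=0$, compute
\begin{align}\label{eq:rec}
G_t=\Big(I+\sum_{i\in\mathcal B_t}\phi_i\phi_i^\top\Big)^{-1},\qquad
\wh\mu_t=(1-\gamma)\phi_{\pi^e}(s_0)+\gamma\sum_{i\in\mathcal B_t}\phi_{\pi^e}(s_i')\,\phi_i^\top G_t\wh\mu_{t-1}.
\end{align}
The estimate $\wh V_{\pi^e}(s_0)$ is $H\wh\mu_T^\top\wh w$, truncated to $[-H,H]$.
It needs only the data, $\phi$, $\pi^e$, $s_0$ and $\gamma$, and it is computed by solving $T+1$ linear systems.

\subsection{Non-asymptotic Analysis}

\begin{thm}[Non-asymptotic Analysis: Confounded MDP]\label{thm:upper}
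Under Assumptions~\ref{as:lin}, \ref{as:norm} and~\ref{as:iv}, for every $n\ge1$, with probability at least $0.8$,
\begin{align}\label{eq:upper}
\big|\wh V_{\pi^e}(s_0)-V_{\pi^e}(s_0)\big|\lesssim H\min\Big\{1,\ \sqrt{\Civ}\,\Rn_n(\us)+H\sqrt{\Cob/n}\Big\}.
\end{align}
Assumption~\ref{as:norm} can be dropped if $n\ge c_0H^2/\sigma_{\min}(\Lambda)^4$, where $c_0$ is a universal constant.
\end{thm}
\begin{proof}The argument is in Appendix~\ref{app:upper}.\end{proof}

For confidence $1-\delta$, take the median of the estimates from $L=\lceil8\log(1/\delta)\rceil\le n$ disjoint blocks.
By Hoeffding's inequality, the theorem then holds with probability at least $1-\delta$ and with $\lfloor n/L\rfloor$ in place of $n$.
Since $\sigma_{\min}(\Lambda)\ge\us$, for large $n$ this gives the error
\[
\big(H\sqrt{\Civ}+H^2\sqrt{\Cob}\big)\sqrt{L/n},
\]
up to a universal constant, on every instance covered by \eqref{eq:old}.\footnote{We compare with \eqref{eq:old} as stated. The last step in the proof of Lemma C.2 of \citet{lu} bounds $\sum_z\sqrt{n_z}$ by $\sqrt n$, whereas the Cauchy--Schwarz inequality gives $\sqrt{Zn}$. We do not use that lemma.}

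\subsection{Minimax Lower Bound}

Fix $\gamma$ and $Z$.
Let $\mathfrak M(C,D,\sigma)$ be the set of instances that satisfy Assumptions~\ref{as:lin}--\ref{as:iv} with $\Civ\le C$, $\Cob\le D$ and $\us\ge\sigma$.
By Proposition~\ref{prop:id}, nothing is lost by taking $D\le C$ and $C\sigma\le1$.

\begin{thm}[Minimax Lower Bound: Confounded MDP]\label{thm:lower}
There is a universal $c>0$ with the following property.
For all $n\ge1$, $Z\ge2$, $\gamma\in[0,1)$, $400\le D\le C<\infty$ and $0\le\sigma\le1/C$, every estimator $\widetilde V$ satisfies
\[
\sup_{\mathfrak M(C,D,\sigma)}\PB\Big(\big|\widetilde V-V_{\pi^e}(s_0)\big|\ge cH\min\big\{1,\ \sqrt C\,\Rn_n(\sigma)+H\sqrt{D/n}\big\}\Big)\ge\frac13 .
\]
Instances with $d=2$, seven states and one action suffice.
\end{thm}
\begin{proof}The argument is in Appendix~\ref{app:lower}.\end{proof}

Since $\Rn_n$ is nonincreasing in $\sigma$, the two theorems identify the minimax error over $\mathfrak M(C,D,\sigma)$ at confidence $0.8$.
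For $n\ge Z$, the factor due to the instrument has three regimes:
\[
\Rn_n(\sigma)\asymp
\begin{cases}
Z^{3/8}\,n^{-1/2}, & n\sigma\le Z^{3/4},\\
(Z/\sigma)^{3/2}\,n^{-2}, & Z^{3/4}\le n\sigma\le Z,\\
n^{-1/2}, & n\sigma\ge Z.
\end{cases}
\]
In particular, without an eigenvalue condition ($\sigma=0$), the number of levels enters the leading term.
If only the eigenvalue is restricted, we obtain the sharp counterpart of the sample size $\widetilde{\mathcal O}(dH^4/(\sigma^2\varepsilon^2))$ of \citet{lu}.

\begin{cor}[Sample Complexity]\label{cor:sc}
Let $Z\ge2$, $0<\sigma\le1/400$ and $0<\varepsilon\le cH$ for a small universal $c$.
Under Assumptions~\ref{as:lin}--\ref{as:iv} and $\us\ge\sigma$, the number of samples necessary and sufficient for error $\varepsilon$ with probability $0.8$ is of order
\[
\frac{H^4}{\sigma\varepsilon^2}+\min\bigg\{\frac{Z^{3/4}}{\sigma}\Big(\frac H\varepsilon\Big)^{1/2},\ \frac{Z^{2/3}}{\sigma^{4/3}}\Big(\frac H\varepsilon\Big)^{2/3}\bigg\}.
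\]
\end{cor}
\begin{proof}
Take $C=D=1/\sigma$. Up to constants, the two theorems give the conditions $H^2/\sqrt{n\sigma}\le\varepsilon$ and $\min\{(\sigma_n/\sigma)^{1/2},(\sigma_n/\sigma)^2\}\le\varepsilon/H$.
The second is equivalent to $\sigma_n\le\sigma\sqrt{\varepsilon/H}$. Now solve for $n$ using $\sigma_n=\min\{Z^{3/4}/n,\,Z^{1/2}/n^{3/4}\}$.
\end{proof}

\begin{rem}[Continuous instruments]
\citet{lu} ask about continuous instruments.
Adding independent uniform noise on $[0,1)$ to integer level labels makes the instrument continuous, and changes neither $\Sigma$ nor the information in the data.
Letting $Z\to\infty$ in Theorem~\ref{thm:lower} then gives minimax error of order $H$ for every $n$, even with $\us\ge1/400$.
A uniform guarantee for continuous instruments therefore needs a further assumption.
\end{rem}

\section{Conclusions}

We have determined the minimax error of OPE in confounded linear MDPs with a discrete instrument.
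It is the sum of a reward term, governed by the instrument, and a transition term, governed by ordinary coverage. Neither depends on the dimension.
Unequal and unknown level probabilities raise the critical strength from $Z^{1/2}$ to $Z^{3/4}$ when $n\ge Z$.
Our bounds match at constant confidence, and the numerical constants are not optimized.
The optimal dependence on $\delta$ and the semiparametric efficiency question of \citet{lu} are not settled here.

\begin{thebibliography}{99}\small
\bibitem[Amortila et al.(2026)]{amortila} P.~Amortila, A.~Huang, A.~Krishnamurthy and N.~Jiang. A unifying view of coverage in linear off-policy evaluation. \emph{ICLR}, 2026. arXiv:2601.19030.
\bibitem[Angrist et al.(1999)]{aik} J.~Angrist, G.~Imbens and A.~Krueger. Jackknife instrumental variables estimation. \emph{J. Appl. Econometrics}, 14, 1999.
\bibitem[Angrist and Krueger(1995)]{ak} J.~Angrist and A.~Krueger. Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.}, 13, 1995.
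\bibitem[Batu et al.(2013)]{batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~Smith and P.~White. Testing closeness of discrete distributions. \emph{J. ACM}, 60, 2013.
\bibitem[Bibaut et al.(2024)]{bibaut} A.~Bibaut, N.~Kallus and A.~Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.
\bibitem[Chan et al.(2014)]{chan} S.-O.~Chan, I.~Diakonikolas, G.~Valiant and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.
\bibitem[Chao and Swanson(2005)]{chao} J.~Chao and N.~Swanson. Consistent estimation with a large number of weak instruments. \emph{Econometrica}, 73, 2005.
\bibitem[Diakonikolas and Kane(2016)]{dk} I.~Diakonikolas and D.~Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[Duan and Wang(2020)]{duan} Y.~Duan and M.~Wang. Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516, 2020.
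\bibitem[Fu et al.(2022)]{fu} Z.~Fu et al. Offline reinforcement learning with instrumental variables in confounded Markov decision processes. arXiv:2209.08666, 2022.
\bibitem[Hsu et al.(2011)]{hkz} D.~Hsu, S.~Kakade and T.~Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011. Journal version in \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem[Liao et al.(2024)]{liao} L.~Liao et al. Instrumental variable value iteration for causal offline reinforcement learning. \emph{JMLR}, 25, 2024.
\bibitem[Lu et al.(2022)]{lu} M.~Lu, W.~Yang, L.~Zhang and Z.~Zhang. Statistical estimation of confounded linear MDPs: an instrumental variable approach. arXiv:2209.05186, 2022.
\bibitem[Mikusheva and Sun(2022)]{ms} A.~Mikusheva and L.~Sun. Inference with many weak instruments. \emph{Rev. Econom. Stud.}, 89, 2022.
\bibitem[Mourtada and Rosasco(2022)]{mr} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
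\bibitem[Schur et al.(2026)]{schur} F.~Schur, N.~Pfister, P.~Ding, S.~Mukherjee and J.~Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254, 2026.
\bibitem[van der Laan et al.(2025)]{laan} L.~van der Laan, N.~Kallus and A.~Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.
\bibitem[Xu et al.(2023)]{xu} Y.~Xu, J.~Zhu, C.~Shi, S.~Luo and R.~Song. An instrumental variable approach to confounded off-policy evaluation. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:bandit}: Confounded Multi-armed Bandits}

\subsection{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

Let $\Omega=\sum_zk_z\phi_\rho(z)\phi_\rho(z)^\top$ and $\omega=\sigma_{\min}(\Omega)$. For $x>0$ define
\[
f(x)=\|u\|^2_{(\Omega+xI)^{-1}}\Big(1+\frac{x^2}{\omega+x}\Big).
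\]
We first bound the error given the instruments, and then compare $\Omega$ with $\Sigma_n$.

\begin{lem}\label{lem:cond}
Given $z_1,\dots,z_n$, with probability at least $0.96$, we have $|u^\top(\wh w-w)|^2\lesssim f(\lambda)$.
\end{lem}
\begin{proof}
If $\wh K=0$, then $|u^\top w|^2\le\|u\|^2\le f(\lambda)$. Assume $\wh K\ge1$. All expectations in this proof are conditional on the instruments.

Let $M$ have rows $\sqrt{k_z}\,\phi_\rho(z)^\top$, so that $M^\top M=\Omega$.
Put $E_j=X_j-M$, $\eta=y-X_2w$ and $\bar E_2=[E_2,\eta]$.
The matrices $E_1$ and $\bar E_2$ are independent, and each has independent rows.
A row of $E_1$, $E_2$ or $\eta$ has the form $k^{-1/2}\sum_{i\le k}v_i$, where the $v_i$ are i.i.d.\ and centered, $\|v_i\|\le2$ and $\EB\|v_i\|^2\le1$.
For $\eta$, centering is the condition $\EB[\epsilon_i|z_i]=0$.
The norm of such a row has second moment at most $1$ and fourth moment at most $(4k+3k(k-1))/k^2\le4$.
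So Lemma~\ref{lem:mom} applies to the pairs $(E_1,E_1)$, $(E_2,E_2)$ and $(E_2,\eta)$.

Define the deterministic quantities
\[
S=\Omega+\lambda I,\qquad B=S^{-1}M^\top,\qquad W=I-MB,\qquad q=B^\top u.
\]
Then $0\preceq W\preceq I$ and $BB^\top\preceq S^{-1}$. Hence $\|B\|^2\le1/(\omega+\lambda)$ and $\|q\|\le\|u\|_{S^{-1}}$.
Define also
\[
N_j=BE_j,\quad U_1=E_1BE_1,\quad U_2=E_2B\bar E_2,\quad F_1=E_1-U_1,\quad F_2=\bar E_2-U_2 .
\]
Thus $F_1=E_1(I-N_1)$, $F_2=[E_2(I-N_2),\ \eta-E_2B\eta]$, $BU_1=N_1^2$ and $BU_2=[N_2^2,\ N_2B\eta]$.

\medskip\noindent\textbf{A good event.}
Lemma~\ref{lem:mom}(ii) gives $\EB\|U_1\|_F^2\le5\wh K/(\omega+\lambda)$ and $\EB\|U_2\|_F^2\le10\wh K/(\omega+\lambda)$.
Therefore $\EB\|BU_1\|_F^2\le5/200^2$ and $\EB\|BU_2\|_F^2\le10/200^2$.
Next,
\[
F_1^\top WF_2=E_1^\top W\bar E_2-E_1^\top WU_2-U_1^\top W\bar E_2+U_1^\top WU_2 .
\]
By independence of the halves and Lemma~\ref{lem:mom}(i), the expected squared Frobenius norms of the four terms are at most $2\wh K$, $10\wh K/\lambda$, $10\wh K/\lambda$ and $50\wh K^2/\lambda^2$.
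Each is at most $2\wh K$, so $\EB\|F_1^\top WF_2\|_F^2\le32\wh K$.
Lemma~\ref{lem:mom}(i) also gives $\EB\|N_1^\top w\|^2\le\|B^\top w\|^2\le1/200$ and
\[
\EB\|F_2^\top q\|^2\le4\|q\|^2+2\|q\|^2\,\EB\|U_2\|_F^2\le4f(\lambda).
\]
By Markov's inequality, the bounds
\begin{align}\label{eq:good}
\|BU_1\|\le\tfrac14,\quad\|BU_2\|\le\tfrac14,\quad\|F_1^\top WF_2\|\le\tfrac\lambda4,\quad\|N_1^\top w\|\le1,\quad\|F_2^\top q\|^2\le400f(\lambda)
\end{align}
hold together, except with probability at most $(80+160+512)/200^2+0.005+0.01<0.04$.
The rest of the proof is deterministic and assumes \eqref{eq:good}.

\medskip\noindent\textbf{Factorization.}
Let $\wh S=X_1^\top X_2+\lambda I$. Since $SB=M^\top$ and $B^\top SB=MB$,
\begin{align}\label{eq:fact}
\wh S=(I+N_1)^\top S(I+N_2)+E_1^\top WE_2,\qquad X_1^\top=(I+N_1)^\top SB+E_1^\top W .
\end{align}
It follows that
\[
(I-N_1)^\top\wh S(I-N_2)=(I-N_1^2)^\top S(I-N_2^2)+F_1^\top WE_2(I-N_2).
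\]
The smallest singular value of the right side is at least $\frac9{16}\lambda-\frac14\lambda>0$.
So $\wh S$ and $I-N_2$ are invertible.

\medskip\noindent\textbf{Bound on the error.}
Let $\Delta=\wh w-w$, which solves $\wh S\Delta=X_1^\top\eta-\lambda w$.
Define $h$ by $\Delta=B\eta+(I-N_2)h$, and put
\[
\xi=\eta-E_2\Delta=F_2\binom{-h}{1},\qquad v=\Delta-B\xi=(I-N_2^2)h+N_2B\eta .
\]
By \eqref{eq:fact}, the equation for $\Delta$ reads $(I+N_1)^\top Sv=E_1^\top W\xi-\lambda w$.
Multiplying by $(I-N_1)^\top$ gives
\[
(I-N_1^2)^\top Sv=F_1^\top W\xi-\lambda(w-N_1^\top w).
\]
Hence $\|Sv\|\le\frac43\big(\frac\lambda4(1+\|h\|)+2\lambda\big)=\lambda(3+\|h\|/3)$.
Since $S\succeq\lambda I$, we get $\frac34\|h\|-\frac14\le\|v\|\le3+\|h\|/3$.
Thus $\|h\|\le8$ and $\|Sv\|\le6\lambda$. Finally, $\|S^{-1}u\|^2\le\|u\|^2_{S^{-1}}/(\omega+\lambda)$, so
\[
|u^\top\Delta|\le|u^\top v|+|q^\top\xi|\le6\lambda\|S^{-1}u\|+9\|F_2^\top q\|\le186\sqrt{f(\lambda)}.\qedhere
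\]
\end{proof}

\begin{lem}\label{lem:coll}
Let $\tau=2000\sqrt K$. With probability at least $0.97$, we have $\lambda\le\tau$ and $\Omega+\tau I\succeq c\,\Gamma$.
\end{lem}
\begin{proof}
Since $\PB(n_z\ge2)\le\min\{1,n^2p(z)^2\}$, we have $\EB\wh K\le K$. So $\lambda\le\tau$ with probability at least $0.99$.

Discard the levels with $p(z)=0$ and extend $(z_i)$ to an infinite i.i.d.\ sequence.
Draw an independent Poisson variable $n'$ of mean $n/100$. Then $\PB(n'>n)\le0.01$.
Divide level $z$ into $J_z=\lceil np(z)\rceil$ cells, and place each of $z_1,\dots,z_{n'}$ in a uniformly chosen cell of its level.
The cell counts are independent Poisson variables, with means $np(z)/(100J_z)\le0.01$.
Let $\iota_{zj}$ indicate that cell $j$ of level $z$ has at least two points, and let
\[
Y=\sum_{z,j}\iota_{zj}\,\phi_\rho(z)\phi_\rho(z)^\top .
\]
If $n'\le n$, then $k_z\ge\sum_j\iota_{zj}$, and so $\Omega\succeq Y$.

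A Poisson variable of mean $x\le0.01$ is at least two with probability in $[x^2/3,x^2/2]$.
Also $x^2/\lceil x\rceil\in[\psi(x)/2,\psi(x)]$ for all $x>0$.
Therefore $a_z=\sum_j\EB\iota_{zj}$ satisfies $10^{-5}\psi(np(z))\le a_z\le\psi(np(z))$.
Put $Q=\EB Y+\tau I$, so that $Q\succeq10^{-5}\Gamma$.
Because $Q\succeq a_z\phi_\rho(z)\phi_\rho(z)^\top$ and $Q\succeq I$,
\[
\Tr(Q^{-1}\EB Y)=\sum_za_z\|\phi_\rho(z)\|^2_{Q^{-1}}\le\sum_z\min\{1,a_z\}\le K .
\]
Apply Lemma~\ref{lem:bern} to the matrices $\iota_{zj}Q^{-1/2}\phi_\rho(z)\phi_\rho(z)^\top Q^{-1/2}$, whose norms are at most $1/\tau$.
Except with probability $Ke^{-\tau/32}<0.01$, we get $Y\succeq\EB Y-Q/2$, that is, $Y+\tau I\succeq Q/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
The conclusions of both lemmas hold with probability at least $0.9$.
For $1\le\lambda\le\tau$, we have $(\Omega+\lambda I)^{-1}\preceq\frac{\omega+\tau}{\omega+\lambda}(\Omega+\tau I)^{-1}$ and $\frac\lambda{\omega+\lambda}\le\frac\tau{\omega+\tau}$. Hence
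\[
f(\lambda)\le\|u\|^2_{(\Omega+\tau I)^{-1}}\Big(\frac{\omega+\tau}{\omega+\lambda}+\frac{\tau^2}{\omega+\tau}\Big).
\]
The first fraction is at most $2$ if $\omega\ge\tau$, and at most $\tau\le2\tau^2/(\omega+\tau)$ otherwise.
So $f(\lambda)\le3f(\tau)$, and Lemma~\ref{lem:coll} gives $f(\tau)\lesssim\|u\|_\star^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bandit}}\label{app:cor}

\begin{proof}
From $\Gamma\succeq\sqrt KI$ we get $\|u\|_\star^2\le\|u\|^2K^{-1/2}(1+\sqrt K)\le2\|u\|^2$.

Let $\bar\sigma=\max\{\us,\sigma_n\}$ and $t=\min\{1,n\bar\sigma/Z\}$.
For all $x\ge0$ we have $\psi(x)\ge tx-t^2/4$. Since $\|\phi_\rho\|\le1$ and $tZ\le n\bar\sigma$,
\[
\Gamma\succeq tn\Sigma+\big(\sqrt K-tn\bar\sigma/4\big)I .
\]
If $\bar\sigma=\us$, this gives $\Gamma\succeq\frac34tn\Sigma$.
If $\bar\sigma=\sigma_n$, then $t=K^{1/4}Z^{-1/2}$ and $tn\bar\sigma=\sqrt K$.
In both cases $\Gamma\succeq\frac38tn(\Sigma+\bar\sigma I)$, and so
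\[
\|u\|_\star^2\lesssim\|u\|^2_{\Sigma^{-1}}\cdot\frac1{tn}\Big(1+\frac K{tn\bar\sigma}\Big).
\]
If $t=1$, then $n\bar\sigma\ge Z\ge K$, and the factor multiplying $\|u\|^2_{\Sigma^{-1}}$ is at most $2/n$.
If $t<1$, then $tn\bar\sigma\le K$: either $tn\bar\sigma=\sqrt K$, or $\bar\sigma=\us\le1$ and $n\bar\sigma\le\min\{n,Z\}$.
The factor is then at most $2K/(t^2n^2\bar\sigma)=2\sigma_n^4/\bar\sigma^3$.
This proves the second inequality. The last claim is Theorem~\ref{thm:bandit} with $u=\mu$.
\end{proof}

\section{Proofs for Section~\ref{sec:mdp}: Confounded Markov Decision Processes}

\subsection{Proof of Proposition~\ref{prop:id}}\label{app:id}

\begin{proof}
Linearity of $P$ gives $\EB[\phi_{\pi^e}(s')|s,a]=A^\top\phi(s,a)$.
So $(A^\top)^k\phi(s,a)$ is the expected feature $k$ steps after $(s,a)$ under $\pi^e$, and its norm is at most one.
Thus $\mu=(1-\gamma)\sum_{k\ge0}(\gamma A^\top)^k\phi_{\pi^e}(s_0)$, which gives both identities.
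The vector $v=\sum_{s'}\nu(s')$ satisfies $\phi(s,a)^\top v=1$ for all $(s,a)$. Hence $\Cob\ge2\mu^\top v-v^\top\Lambda v=1$.
The other inequalities follow from $\Lambda\succeq\Sigma\succeq\us I$ and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lem}\label{lem:mu}
Let $n\ge2$. Under either set of hypotheses of Theorem~\ref{thm:upper}, $\EB\|\wh\mu_T-\mu\|^2\le52H^2\Cob/m$.
\end{lem}
\begin{proof}
Let $e_t=\wh\mu_t-\mu$ and $\zeta_i=\phi_{\pi^e}(s_i')-A^\top\phi_i$.
Since $\sum_{i\in\mathcal B_t}\phi_i\phi_i^\top G_t=I-G_t$, Proposition~\ref{prop:id} and \eqref{eq:rec} give
\[
e_t=\gamma A^\top(e_{t-1}-G_t\wh\mu_{t-1})+\gamma\sum_{i\in\mathcal B_t}\zeta_i\,\phi_i^\top G_t\wh\mu_{t-1}.
\]
Condition on the earlier batches and on the state-action pairs of $\mathcal B_t$.
The vectors $(A^\top)^k\zeta_i$ are then independent and centered, with second moment at most one by Proposition~\ref{prop:id}.
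So for every $k\ge0$,
\begin{align}\label{eq:step}
\EB\|(A^\top)^ke_t\|^2\le\gamma^2\,\EB\Big[\|(A^\top)^{k+1}(e_{t-1}-G_t\wh\mu_{t-1})\|^2+\wh\mu_{t-1}^\top(G_t-G_t^2)\wh\mu_{t-1}\Big].
\end{align}
In each case we find numbers $\varepsilon_t\ge\EB\|e_t\|^2$ such that
\begin{align}\label{eq:contr}
\varepsilon_0\le1,\qquad\varepsilon_t\le\gamma\varepsilon_{t-1}+6\Cob/b_t .
\end{align}

\noindent\textbf{With Assumption~\ref{as:norm}.}
Take $\varepsilon_t=\EB\|e_t\|^2$ and $k=0$. Use $\|A\|\le1$ and expand the square.
The terms in $G_t^2$ cancel, and the bracket in \eqref{eq:step} is at most
\[
\|e_{t-1}\|^2+\mu^\top G_t\mu-e_{t-1}^\top G_te_{t-1}.
\]
Lemma~\ref{lem:ridge} gives $\EB[\mu^\top G_t\mu]\le2\Cob/b_t$, and \eqref{eq:contr} follows.

\medskip\noindent\textbf{Without Assumption~\ref{as:norm}.}
Write $\ell=\sigma_{\min}(\Lambda)\le1/d$ and $b=b_t$.
Since $b\ge\sqrt m/2$, a large $c_0$ makes $b\ell^2/H$ exceed any prescribed constant.
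For any $v$, the identity $v=\EB[\phi_i\phi_i^\top\Lambda^{-1}v]$ and Proposition~\ref{prop:id} give
\begin{align}\label{eq:power}
\|(A^\top)^kv\|\le\EB|\phi_i^\top\Lambda^{-1}v|\le\|v\|_{\Lambda^{-1}}.
\end{align}
Apply Lemma~\ref{lem:bern} to the matrices $\Lambda^{-1/2}\phi_i\phi_i^\top\Lambda^{-1/2}/b$, with $\tau=b\ell\ge\sqrt b$ and trace bound $d\le\sqrt b$.
It gives $G_t\preceq2(b\Lambda)^{-1}$, except with probability $\sqrt b\,e^{-\sqrt b/32}\lesssim b^{-2}$.
When this bound holds, $\|G_tv\|^2\le\|G_t\|\,v^\top G_tv\le4\|v\|^2_{\Lambda^{-1}}/(b^2\ell)$.
In all cases, $\|G_tv\|\le\|v\|_{\Lambda^{-1}}$. So for fixed $v$,
\begin{align}\label{eq:bias}
\EB\|G_tv\|^2_{\Lambda^{-1}}\le c\,\|v\|^2_{\Lambda^{-1}}/(b\ell)^2 .
\end{align}
Take $\varepsilon_t=\sup_{k\ge0}\EB\|(A^\top)^ke_t\|^2$, so that $\varepsilon_0\le1$.
In \eqref{eq:step}, use $(x+y)^2\le(1+\frac1{2H})x^2+3Hy^2$.
Since $G_t$ is independent of $\wh\mu_{t-1}$, the bounds \eqref{eq:power} and \eqref{eq:bias} and Lemma~\ref{lem:ridge} yield
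\[
\varepsilon_t\le\gamma^2\Big[\Big(1+\frac1{2H}\Big)\varepsilon_{t-1}+\Big(\frac{3cH}{b\ell^2}+2\Big)\frac{\EB\|\wh\mu_{t-1}\|^2_{\Lambda^{-1}}}b\Big].
\]
Here $\EB\|\wh\mu_{t-1}\|^2_{\Lambda^{-1}}\le2\Cob+2\varepsilon_{t-1}/\ell$.
Choose $c_0$ so that $3cH/(b\ell^2)\le1$ and $6/(b\ell)\le1/(2H)$.
Then \eqref{eq:contr} holds, because $\gamma^2(1+1/H)=\gamma^2(2-\gamma)\le\gamma$.

\medskip\noindent\textbf{Solving the recursion.}
We have $\gamma\le g^2$ and $b_{T-j}\ge m_j/2$. Also $m_T<\sqrt m$, so $g^T<2H/\sqrt m$. Therefore
\[
\varepsilon_T\le g^{2T}+\sum_{j=0}^{T-1}g^{2j}\,\frac{24H\Cob}{mg^j}\le\frac{4H^2+48H^2\Cob}m .
\]
The lemma follows because $\Cob\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $|V_{\pi^e}(s_0)|\le H$, truncation does not increase the error and keeps it below $2H$. This also settles $n=1$.
For $n\ge2$, the vectors $\wh\mu_T$ and $\wh w$ are independent.
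Condition on $\wh\mu_T$ and apply Theorem~\ref{thm:bandit} with sample size $m$, $K=\min\{m,Z\}$ and $u=\wh\mu_T$.
By the triangle inequality and Corollary~\ref{cor:bandit}, with probability at least $0.9$,
\[
|\wh\mu_T^\top\wh w-\mu^\top w|\lesssim\|\wh\mu_T-\mu\|+\|\mu\|_\star+\|\wh\mu_T-\mu\|_\star\lesssim\|\wh\mu_T-\mu\|+\sqrt{\Civ}\,\Rn_m(\us).
\]
By Lemma~\ref{lem:mu} and Markov's inequality, $\|\wh\mu_T-\mu\|\lesssim H\sqrt{\Cob/m}$ with probability at least $0.9$.
Finally, $m\ge n/3$ implies $\Rn_m(\us)\le9\Rn_n(\us)$. Multiplying by $H$ proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\bar\sigma=\max\{\sigma,\sigma_n\}$. It suffices to prove the bound separately for the three rates
\[
\text{(i) }H\min\{1,\sqrt{C/n}\},\qquad\text{(ii) }H\min\{1,\sqrt C\sigma_n^2/\bar\sigma^{3/2}\},\qquad\text{(iii) }H\min\{1,H\sqrt{D/n}\}.
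\]
We use Le Cam's method and the inequality $\mathrm{KL}\le\chi^2$.
If two laws have KL divergence at most $1/8$, then by Pinsker's inequality the two error probabilities of any test sum to at least $3/4$.
For two instances with such data laws, any estimator thus errs by at least half the gap between their values, with probability at least $3/8$, on one of them.

\medskip\noindent\textbf{The MDP.}
There is one action. The states are $s_0$, $+1$, $-1$ and the four pairs $(x,y)\in\{\pm1\}^2$.
For parameters $v,\alpha,\vartheta,w_2\in[0,1]$, set
\[
\phi(s)=\tfrac1{\sqrt2}(1,\varphi(s))^\top,\qquad\varphi(s_0)=v,\quad\varphi(\pm1)=\pm1,\quad\varphi(x,y)=\alpha x .
\]
Let $\nu(\pm1)=\frac1{\sqrt2}(1,\pm\vartheta)^\top$, let $\nu$ vanish elsewhere, and let $w=(0,w_2)^\top$.
Then $P(\pm1|s)=(1\pm\vartheta\varphi(s))/2$ and $A=\diag(1,\vartheta)$. So Assumptions~\ref{as:lin} and~\ref{as:norm} hold, and
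\[
\mu=\frac1{\sqrt2}\Big(1,\frac{(1-\gamma)v}{1-\gamma\vartheta}\Big)^\top,\qquad V_{\pi^e}(s_0)=\frac{w_2v}{\sqrt2(1-\gamma\vartheta)} .
\]
The states $s_i$ in the data are always pairs $(x_i,y_i)$.

\medskip\noindent\textbf{The confounded family.}
For (i) and (ii), take $\alpha=\vartheta=1$ and $w_2=\theta/2$ with $\theta\in[0,1]$. The value is $H\theta v/(2\sqrt2)$.
Give each level a sign $\varsigma_z\in\{-1,0,1\}$, and let
\[
\rho(x,y|z)=\frac14\Big(1+\varsigma_z\frac{x+\theta y}2\Big),\qquad\epsilon=\frac{y-\theta x}{2\sqrt2}.
\]
Then $\EB[x|z]=\varsigma_z/2$ and $\EB[y|z]=\theta\varsigma_z/2$, so $\EB[\epsilon|z]=0$.
The confounder is a function of the state and lies in $[-1,1]$, so Assumption~\ref{as:iv} holds.
The observed reward is $y/(2\sqrt2)$, and $P$ does not depend on $\theta$. All information about $\theta$ is therefore in the triples $(z_i,x_i,y_i)$.

Suppose that $\kappa=\PB(\varsigma_{z_i}\ne0)\in(0,1/4]$. For $u\in\RB^2$,
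\[
u^\top\Sigma u=\tfrac12\EB(u_1+u_2\varsigma_{z_i}/2)^2\ge\tfrac12\big(u_1^2-\kappa|u_1u_2|+\kappa u_2^2/4\big)\ge u_1^2/4+\kappa u_2^2/16 .
\]
Also $|\EB x_i|\le1/2$ gives $\Lambda\succeq I/4$. Hence
\begin{align}\label{eq:member}
\us\ge\kappa/16,\qquad\Civ\le2+8v^2/\kappa,\qquad\Cob\le4 .
\end{align}

\medskip\noindent\textbf{Rate (i).}
Take $v=1$. Use one level of sign $1$ and probability $\kappa=16/C$, and put the remaining mass on a level of sign $0$.
By \eqref{eq:member}, the instance is in $\mathfrak M(C,D,\sigma)$ for every $\theta$.
At the first level, the $\chi^2$ divergence of the law with parameter $\theta$ from the law with parameter $0$ is at most $\theta^2/2$.
The KL divergence of the datasets is thus at most $n\kappa\theta^2/2$.
The choice $\theta=\min\{1,(4n\kappa)^{-1/2}\}$ gives rate (i).

\medskip\noindent\textbf{Rate (ii): the prior.}
Let $K=\min\{n,Z\}$.
If $n\bar\sigma>Z/768$, then $\sigma_n^2/\bar\sigma^{3/2}=n^{-1/2}Z\sqrt K/(n\bar\sigma)^{3/2}\lesssim n^{-1/2}$, and (ii) follows from (i).
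Otherwise set
\[
b=\min\{\bar\sigma,1/C\}\ge\sigma,\qquad v=\sqrt{Cb}\le1,\qquad t=\frac{384\,nb}{Z-1}\le1,\qquad\beta=\frac K{200Z}.
\]
Level $0$ has weight $10n$ and sign $0$. The other $Z-1$ levels are drawn independently.
With probability $\beta$, a level is a \emph{decoy}, with weight $1$ and sign $0$.
Otherwise it has weight $t$ and a uniform sign in $\{\pm1\}$.
Let $p$ be proportional to the weights. Neither $\phi$ nor the value depends on these draws.

By Markov's inequality, with probability at least $0.99$ there are at most $100\beta(Z-1)\le\min\{n,Z-1\}/2$ decoys.
In that case the levels of nonzero sign have total weight between $192nb$ and $384nb\le n$, and the weights sum to between $10n$ and $12n$.
So $16b\le\kappa\le1/10$, and \eqref{eq:member} places the instance in $\mathfrak M(C,D,\sigma)$ for every $\theta$.

\medskip\noindent\textbf{Rate (ii): the divergence.}
Consider the experiment in which each level independently produces a Poisson number of samples, with mean equal to its weight.
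After averaging over the prior, the levels are still independent. The law at level $0$ does not depend on $\theta$.
At any other level we observe a count $k$ and pairs $(x_i,y_i)_{i\le k}$.
With respect to counting measure in $k$ and the uniform law on the pairs, their density is
\[
\beta\frac{e^{-1}}{k!}+(1-\beta)\frac{e^{-t}t^k}{k!}L_{\theta,k},\qquad
L_{\theta,k}=\frac12\sum_{\varsigma=\pm1}\prod_{i=1}^k\Big(1+\varsigma\frac{x_i+\theta y_i}2\Big).
\]
We have $L_{\theta,0}=L_{\theta,1}=1$.
Every factor lies in $[0,2]$ and changes by $\theta/2$ when $\theta$ is replaced by $0$. So $|L_{\theta,k}-L_{0,k}|\le k2^{k-2}\theta$.
Bounding the density under $\theta=0$ from below by its decoy term, we find for one level
\[
\chi^2\le\frac{e\theta^2}\beta\sum_{k\ge2}\frac{k^24^{k-2}t^{2k}}{k!}\lesssim\frac{\theta^2t^4}\beta .
\]
The KL divergence over all levels is therefore at most a constant times
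\[
\frac{Z\theta^2t^4}\beta\asymp\frac{\theta^2n^4b^4}{Z^2K}=\theta^2\Big(\frac b{\sigma_n}\Big)^4 .
\]
It is at most $1/8$ for $\theta=c\min\{1,\sigma_n^2/b^2\}$ with $c$ small.
The gap between the values at this $\theta$ and at $0$ is of order $H\sqrt{Cb}\,\min\{1,\sigma_n^2/b^2\}$.
If $b=\bar\sigma$, this equals $H\sqrt C\sigma_n^2/\bar\sigma^{3/2}$.
If $b=1/C<\bar\sigma$, then $\bar\sigma=\sigma_n>b$ because $\sigma\le1/C$, and it equals $H$.
In both cases the gap is at least a constant times rate (ii).

\medskip\noindent\textbf{Rate (ii): return to $n$ samples.}
Suppose that, on every instance of the class, an estimator errs by half the gap or more with probability less than $1/3$.
List the Poisson samples in uniformly random order, attach rewards and next states by the known rules, and give the first $n$ tuples to the estimator.
The total count is Poisson with mean at least $10n$. It is below $n$ with probability at most $e^{n-10n(1-1/e)}<0.01$.
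Otherwise, given the weights, signs and total count, these $n$ tuples are i.i.d.\ from the drawn instance.
Choosing the hypothesis whose value is nearer to the estimate gives a test with each error probability at most $1/3+0.02$.
Their sum is less than $3/4$, which is a contradiction.

\medskip\noindent\textbf{Rate (iii).}
If $\gamma<1/2$, then $H<2$ and (iii) follows from (i), since $D\le C$. Assume $\gamma\ge1/2$.
Take $v=w_2=1$, $\alpha^2=2/D$ and $\epsilon=0$. Let $z_i$ be uniform on $\{\pm1\}$, and let $s_i=(z_i,1)$.
Then $\Sigma=\Lambda=\diag(1/2,1/D)$. So $\us=1/D\ge\sigma$ and $\Civ=\Cob\le1+D/2\le D$ for every $\vartheta$.
Compare $\vartheta=1-\Delta$ with $\vartheta=1$, where $\Delta=\min\{1-\gamma,\sqrt{D/(32n)}\}$.
Only the law of $s_i'$ changes, and the KL divergence is at most $n\alpha^2\Delta^2/(1-\alpha^2)\le4n\Delta^2/D\le1/8$.
The values differ by
\[
\frac{\gamma\Delta}{\sqrt2(1-\gamma)(1-\gamma+\gamma\Delta)}\ge\frac{H^2\Delta}{4\sqrt2},
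\]
which is of the order of rate (iii).
\end{proof}

\section{Auxiliary Lemmas}

\begin{lem}[Moments of Noise Matrices]\label{lem:mom}
Let $E$ and $F$ be random matrices with rows $e_z^\top$ and $f_z^\top$, $1\le z\le k$.
Suppose that the pairs $(e_z,f_z)$ are independent across $z$ and centered, and that $\|e_z\|$ and $\|f_z\|$ have second moments at most $1$ and fourth moments at most $4$.
Then, for deterministic $Q$ and $B$ of compatible sizes,
\[
\text{\rm(i) }\ \EB\|Q^\top F\|_F^2\le\|Q\|_F^2,\qquad\text{\rm(ii) }\ \EB\|EBF\|_F^2\le5k\|B\|^2 .
\]
\end{lem}
\begin{proof}
If $q_z^\top$ are the rows of $Q$, then $Q^\top F=\sum_zq_zf_z^\top$ is a sum of independent centered terms. This gives (i).
For (ii), let $b_j$ be the columns of $B$. Row $z$ of $EBF$ is $\sum_j(e_z^\top b_j)f_j^\top$.
Given $(e_z,f_z)$, the terms with $j\ne z$ are independent and centered.
The expected squared norm of this row is therefore at most
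\[
\EB\big[(e_z^\top b_z)^2\|f_z\|^2\big]+\EB\|B^\top e_z\|^2\le4\|B\|^2+\|B\|^2.\qedhere
\]
\end{proof}

\begin{lem}[Matrix Lower Tail]\label{lem:bern}
Let $Y_i\succeq0$ be finitely many independent random matrices with $\|Y_i\|\le1/\tau$, where $\tau\ge50$.
Suppose that $\sum_i\EB Y_i\preceq I$ and $\Tr\sum_i\EB Y_i\le k$.
Then $\sum_iY_i\succeq\sum_i\EB Y_i-I/2$ with probability at least $1-ke^{-\tau/32}$.
\end{lem}
\begin{proof}
We use Theorem 4 of \citet{hkz} in the following form.
Let $X_i$ be independent centered symmetric matrices with $X_i\preceq bI$, $\|\sum_i\EB X_i^2\|\le v$ and $\Tr\sum_i\EB X_i^2\le vk$.
Then the largest eigenvalue of $\sum_iX_i$ exceeds $\sqrt{2vt}+bt/3$ with probability at most $kt/(e^t-t-1)$, which is at most $ke^{-t/2}$ for $t\ge2.6$.
Take $X_i=\EB Y_i-Y_i$, so that $\EB X_i^2\preceq\EB Y_i/\tau$.
With $b=v=1/\tau$ and $t=\tau/16$, the threshold is $8^{-1/2}+1/48<1/2$.
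\end{proof}

The last lemma uses a Sherman--Morrison argument of the kind found in \citet{mr}.

\begin{lem}[Expected Ridge Inverse]\label{lem:ridge}
For every $b\ge1$, we have $\EB\big(I+\sum_{i=1}^b\phi_i\phi_i^\top\big)^{-1}\preceq(I+b\Lambda/2)^{-1}$.
\end{lem}
\begin{proof}
For a fixed $Q\succeq I$, we have $\phi_i^\top Q^{-1}\phi_i\le1$. The Sherman--Morrison formula then gives
\[
\EB(Q+\phi_i\phi_i^\top)^{-1}\preceq Q^{-1}-\tfrac12Q^{-1}\Lambda Q^{-1}\preceq(Q+\Lambda/2)^{-1},
\]
where the second step is $I-X\preceq(I+X)^{-1}$ with $X=\frac12Q^{-1/2}\Lambda Q^{-1/2}$.
Use this to replace the terms $\phi_i\phi_i^\top$ by $\Lambda/2$ one at a time, conditioning on those not yet replaced.
\end{proof}

\end{document}
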